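# A Short Achievability Proof for VLFT Codes with Periodic Encoders and Limited Decoding Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the expansion $\log M_t^*(\ell,N,I)\ge \ell C-O(I)$, stated by Chen, Williamson, Seshadri and Wesel for zero-error variable-length feedback codes with termination (VLFT) and expected latency $\ell$. The setting is theirs: a discrete memoryless channel with capacity $C$ and bounded information density, an encoder that restarts every $N$ symbols, and decoding every $I$ symbols after a fixed initial delay. The proof works for every $N\ge\ell$, whereas the original statement asks for $N=\ell+\Omega(\log\ell)$.

Our code uses two freedoms in the original definition of $M_t^*$: the encoder sees the feedback of the current period, and the decoder may remember earlier periods. The "repeated" codes of the original argument use neither. On the binary erasure channel with erasure probability $1/2$, the claim that a logarithmic margin $N-\ell$ suffices becomes false if either freedom is removed. For repeated codes, a margin of order $\sqrt{\ell\log\ell}$ is necessary on that channel. It is sufficient on every channel considered, provided decoding is allowed at the end of each period.

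## I. Introduction

We first recall what is known about variable-length feedback codes, without and with constraints on the blocklength and the decoding times. We then describe the results of this paper.

### A. Variable-Length Feedback in Information Theory

Shannon [1] proved that feedback leaves the capacity $C$ of a discrete memoryless channel (DMC) unchanged. Feedback does affect how quickly capacity is approached. Without it, reliable codes of length $n$ typically carry order $\sqrt n$ fewer nats than $nC$ [2].

Polyanskiy, Poor and Verdú [3] introduced VLFT codes, in which the transmitter may end communication with one noiseless signal. They showed that such codes carry $\ell C-O(1)$ nats with zero error and expected latency $\ell$. Their codewords are infinitely long, and their decoder acts after every symbol. For the related model in which the receiver decides when to stop, see Yavas [4].

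### B. Feedback with Finite Blocklength

Chen, Williamson, Seshadri and Wesel [5] required the encoder to restart every $N$ symbols and allowed decoding only every $I$ symbols. Let $M_t^*(\ell,N,I)$ be the largest number of messages that can be sent with zero error under these constraints. Their main asymptotic result, [5, Thm. 7], which also appears as [6, Thm. 2], states that

$$\log M_t^*(\ell,N,I)\ge \ell C-O(I) \tag{1}$$

for large $\ell$ and $N=\ell+\Omega(\log\ell)$, when the information density is bounded.

Their argument starts from the random-coding union bound and splits the resulting series at a first-passage time. It then uses the strong Markov property, several Chernoff bounds, an exponential error bound for block codes, and the converse of [3]. It analyzes *repeated* codes, which resend a fixed codeword and discard what was received before. That argument has a gap when the margin $N-\ell$ is logarithmic, as explained in Sec. III.

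Williamson, Chen and Wesel [7] studied repetition when the receiver decides when to stop. In that model, Kim, Sung and Le-Ngoc [8] imposed a hard deadline, and Yavas, Kostina and Effros [9] allowed finitely many decoding times. These works permit a positive error probability.

### C. Main Contributions

The results of this paper are the following.

1. We prove (1) for the quantity $M_t^*$ of [5, Defs. 2 and 3], under the channel assumptions of [5], for every $N\ge\ell$.
   - The proof compares the score of the true message with a single random threshold. This comparison bounds both the latency and the probability of having to start again.
   - The only tools are optional stopping and the inequalities of Markov, Chebyshev and Ville. No coding theorem, converse or large-deviation estimate is used.
2. We determine the order of the margin that repeated codes need in general.
   - Order $\sqrt{\ell\log\ell}$ suffices on the same channels, if each period ends at a decoding time.
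   - This order is necessary on the erasure channel with erasure probability $1/2$. Thus [5, Thm. 7] is true as an inequality for $M_t^*$, but false if it is read as saying that repeated codes attain it with a logarithmic margin.

Several ingredients come from earlier work. The information-density decoder, the use of optional stopping, and the exponential bound on a false codeword ever reaching a given score are in [3]. Random code trees indexed by past outputs are standard for feedback channels; see Kramer [10]. Ahlswede and Dueck [11] used fed-back channel noise as shared randomness. Deleting the worse half of the messages is classical expurgation, and our erasure bound uses the usual counting argument, as in [2]. To our knowledge, using a code tree to remove the cost of a periodic encoder is new.

### D. Organization

Sec. II defines the code and derives (1) from two lemmas, which are proved in Appendix A. Sec. III treats repeated codes, with proofs in Appendix B; the proof of (1) does not depend on them. Sec. IV contains closing remarks.

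## II. VLFT with a Periodic Encoder

### A. Review of the Model

Logarithms are natural unless a base is shown. We write $y_j^n=(y_j,\dots,y_n)$, $y^n=y_1^n$ and $s\wedge t=\min\{s,t\}$.

Fix a DMC $P_{Y|X}$ with capacity $C>0$, since there is nothing to prove when $C=0$. Let $P_X$ achieve capacity, let $P_Y$ be its output distribution, and put

$$i(x;y)=\log\frac{P_{Y|X}(y|x)}{P_Y(y)}.$$

As in [5], we assume that $|i(X;Y)|\le a$ almost surely under $P_XP_{Y|X}$. This is automatic for finite alphabets. Impossible pairs $(x,y)$ are allowed and have $i(x;y)=-\infty$.

A *period* is a block of times $kN+1,\dots,(k+1)N$. The following is the zero-error case of [5, Def. 2], for a prescribed set of *decoding times*.

**Definition 1.** An $(\ell,M,N)$ code has a message $W$ uniform on $\{1,\dots,M\}$, common randomness $U$ independent of $W$, and:

1. encoders $f_1,\dots,f_N$, which produce
$$X_{kN+r}=f_r\big(U,W,Y_{kN+1}^{kN+r-1}\big),\qquad k\ge0,\quad 1\le r\le N; \tag{2}$$
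2. decoders $g_n(U,Y^n)$;
3. a stopping time $\tau$ of the filtration $\sigma\{U,W,Y^n\}$, taking values among the decoding times, such that $\mathbb E[\tau]\le\ell$ and $g_\tau(U,Y^\tau)=W$ almost surely.

For the analysis we let the encoder and the channel keep running after $\tau$.

The quantity $M_t^*(\ell,N,I)$ is the largest $M$ when the decoding times are $n_1,n_1+I,n_1+2I,\dots$, with $n_1$ a given constant. Call the decoding times *$J$-dense* if any $J$ consecutive positive integers include one of them. The times above are $J$-dense for $J=\max\{n_1,I\}=O(I)$. The same is true if the pattern $n_1,n_1+I,\dots,N$ starts afresh in each period.

### B. The Expansion

**Theorem 1.** *For every channel as in Sec. II-A there is a constant $K$ with the following property. If the decoding times are $J$-dense, the first of them is at most $\ell$, and $N\ge\ell$, then there is an $(\ell,M,N)$ code with*

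$$\log M\ge \ell C-KJ.$$

*In particular, for fixed $n_1$, the expansion (1) holds uniformly over all $I\ge1$ and $N\ge\ell\ge n_1$.*

Taking $I=1$ gives the bound on $M_t^*$ in [5, Cor. 1]. A periodic encoder is also admissible when $N=\infty$, so [5, Thm. 6] follows as well.

### C. A Random Code Tree

When $N$ is close to $\ell$, transmission often runs into the second period, so that period must carry new information. The encoder (2) cannot tell which period it is in. However, noise soon makes the outputs of the two periods differ. If the code symbols are indexed by those outputs, all later symbols of the second period are new.

Let $U$ consist of independent symbols $U_v(s)\sim P_X$, one for each message $v$ and each output string $s$ of length less than $N$. The *context* $s_n$ is the string of outputs received before time $n$ in the current period. The encoder sends

$$X_n=U_W(s_n),$$

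which has the form (2).

Put $T=2N$. A time $n\le T$ is *fresh* if $s_n$ differs from all earlier contexts, and *stale* otherwise. For $n\le T$, the decoder gives message $v$ the score

$$S_n(v)=\sum_{j\le n,\ j\text{ fresh}} i\big(U_v(s_j);Y_j\big). \tag{3}$$

Let $\hat W_n$ be the message with the highest score, with ties resolved by the smallest index. Define

$$\tilde\tau=T\wedge\inf\{\text{decoding times } n\le T:\ \hat W_n=W\},\qquad \epsilon=\mathbb P[\hat W_T\ne W], \tag{4}$$

where $\inf\emptyset=\infty$. Finally, let

$$\rho=\sum_{x,y}P_X(x)P_{Y|X}(y|x)^2$$

be the probability that two transmissions of the same random symbol give the same output.

### D. Proof of the Expansion

The first lemma describes the first two periods.

**Lemma 1.** *Suppose that the decoding times are $J$-dense, $\rho<1$ and $\log M\le NC$. With $b=1+C/(1-\rho)$, the code of Sec. II-C satisfies*

$$C\,\mathbb E[\tilde\tau]\le\log M+b+aJ,\qquad N\epsilon\le\frac{2b}{C}+\frac{8a^2}{C^2}. \tag{5}$$

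The second lemma obtains zero error by starting again every $T$ symbols.

**Lemma 2.** *Suppose that the decoding times are $J$-dense and that $T\ge\ell$ is a multiple of $N$. Take any encoder (2) with $M$ messages and any estimates $\hat W_n$, $n\le T$, computed from $(U,Y^n)$. If the quantities (4) satisfy*

$$\mathbb E[\tilde\tau]+J+4T\epsilon\le\ell, \tag{6}$$

*then there is an $(\ell,\lceil M/2\rceil,N)$ code.*

Appendix A proves both lemmas.

*Proof of Theorem 1.* Suppose that $\rho<1$, and put $K_0=a+C+17b+64a^2/C$. If $\ell C<K_0J$, a code with one message suffices. Otherwise take $M=\lfloor e^{\ell C-K_0J}\rfloor$. Lemma 1 gives

$$C\big(\mathbb E[\tilde\tau]+J+4T\epsilon\big)\le\log M+K_0J\le \ell C.$$

Lemma 2 now gives a code with at least $\frac14e^{\ell C-K_0J}$ messages, so $K=K_0+\log4$ works.

If $\rho=1$, every input in the support of $P_X$ has a deterministic output. If there are $q$ such outputs, then $C=H(Y)\le\log q$. Let $d$ be the last decoding time not exceeding $\ell$, so that $\ell-J<d\le N$. Uncoded transmission conveys $q^d$ messages by time $d$, so $K=C$ works. ∎

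## III. Repeated Codes

The repeated codes of [5] satisfy two restrictions beyond Definition 1:

- **(R1)** The encoders $f_r$ depend only on $(U,W)$.
- **(R2)** The decoder $g_n$ depends only on $U$ and on the outputs of the period containing $n$.

The method of Sec. II also applies to these codes, if the margin is large enough.

**Theorem 2.** *Under the hypotheses of Theorem 1, suppose also that every positive multiple of $N$ is a decoding time and that*

$$N-\ell\ge\kappa\sqrt{N\log N},\qquad \kappa=(2+3a)/C. \tag{7}$$

*Then there is an $(\ell,M,N)$ code satisfying (R1) and (R2) with $\log M\ge\ell C-K'J$, where $K'$ depends only on the channel.*

For large $\ell$, condition (7) holds whenever $N\ge\ell+2\kappa\sqrt{\ell\log\ell}$. This includes $N=(1+\delta)\ell$ for any fixed $\delta>0$. The next theorem shows that the order of this margin cannot be reduced in general.

**Theorem 3.** *On the binary erasure channel with erasure probability $1/2$, allow decoding at every time. Consider a sequence of $(\ell,M,N)$ codes with $\ell\to\infty$, $N\ge\ell$ and $\log M\ge\ell C-O(1)$.*

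*(a) If the codes satisfy (R1), then $(N-\ell)/\sqrt\ell\to\infty$.*

*(b) If the codes satisfy (R2), then $N-\ell\ge(1-o(1))\sqrt{\ell\log\ell}$.*

Appendix B proves both theorems.

By Theorem 3, a proof of (1) for all the stated channels with a logarithmic margin can assume neither (R1) nor (R2). The gap in [5] is in the proof of its Cor. 1, which the proof of its Thm. 7 reuses. There, $\mathbb P[\sum_{j\le N}i(X_j;Y_j)<\log M]$ is treated as exponentially small in $\ell$. When $NC-\log M=O(\log\ell)$ and $i(X;Y)$ has positive variance, this probability tends to $1/2$ by the central limit theorem.

## IV. Concluding Remarks

On a DMC with bounded information density and with a fixed first decoding time, an encoder that restarts every $N\ge\ell$ symbols can achieve $\ell C-O(I)$ nats with zero error. With a code tree, the first restart wastes only a bounded expected number of symbols. The decoder therefore has almost $2\ell$ useful symbols available, which is why a variance bound is enough.

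The tree needs full output feedback, so Theorem 1 concerns the fundamental limit. For systems that resend a fixed codeword and clear the receiver's memory, Theorems 2 and 3 are the relevant statements. We have not determined the best constant in their $\sqrt{\ell\log\ell}$ margin.

## Appendix A: Proofs for Periodic Encoders

We use two standard facts about martingales. First, the mean of a martingale at a bounded stopping time equals its initial mean. Second, a nonnegative martingale satisfies Ville's inequality [12]: $\mathbb P[\max_nL_n\ge\lambda]\le\mathbb E[L_0]/\lambda$ for $\lambda>0$.

*Proof of Lemma 1.*

**Stale times.** Let $D$ be the number of stale times up to $T$. Contexts within one period have different lengths. Hence the whole first period is fresh, and for $0\le r<N$ the time $N+r+1$ is stale exactly when $Y_{N+1}^{N+r}=Y^r$. Given $(U,W)$, the two periods are independent and identically distributed (i.i.d.). This event therefore has probability

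$$\sum_{y^r}\mathbb E\prod_{j=1}^rP_{Y|X}\big(y_j\,\big|\,U_W(y^{j-1})\big)^2=\rho^r,$$

because the $r$ code symbols in each product are independent. Thus $\mathbb E[D]\le1/(1-\rho)$.

**One threshold.** Let $\mathcal G_n$ be generated by $W$, $Y^n$ and the symbols $U_v(s_j)$ for all $v$ and all $j\le n$. Whether $n$ is fresh is determined by $\mathcal G_{n-1}$. If it is fresh, no symbol with context $s_n$ has yet been used or revealed. Given $\mathcal G_{n-1}$, those symbols are then i.i.d. with law $P_X$, and $Y_n$ depends on them only through $U_W(s_n)$.

Since $\mathbb E[i(X;Y)]=C$ and $\sum_xP_X(x)e^{i(x;y)}=1$, both

$$B_n=S_n(W)-C\,\#\{j\le n:\ j\text{ fresh}\}\qquad\text{and}\qquad L_n=\frac1M\sum_{v\ne W}e^{S_n(v)}$$

are martingales for $\mathcal G_n$. We have $B_0=0$, $\mathbb E[B_T^2]\le a^2T$ and $L_0<1$.

Put $Z=\log\max\{1,L_1,\dots,L_T\}$. Ville's inequality gives $\mathbb P[Z\ge z]\le e^{-z}$, so $\mathbb E[Z]\le1$. No false score ever exceeds $\log M+Z$. Consequently

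$$S_n(W)\le\log M+Z\qquad\text{if } n=0 \text{ or } \hat W_n\ne W. \tag{8}$$

Put $R=Z+CD$, so that $R\ge0$ and $\mathbb E[R]\le b$. By the definition of $B_n$,

$$Cn+B_n\le S_n(W)+CD\qquad\text{for all } n\le T. \tag{9}$$

**The two bounds.** Apply (8) at the last decoding time strictly before $\tilde\tau$, or at time $0$ if there is none. At most $J$ steps remain until $\tilde\tau$, and each adds at most $a$ to the true score. With (9), this gives

$$C\tilde\tau+B_{\tilde\tau}\le\log M+R+aJ. \tag{10}$$

Since $\tilde\tau$ is a bounded stopping time, $\mathbb E[B_{\tilde\tau}]=0$. Taking expectations proves the first bound in (5).

At time $T$, (8) and (9) show that

$$\hat W_T\ne W\quad\Longrightarrow\quad R-B_T\ge CT-\log M. \tag{11}$$

Here $CT-\log M\ge CN$. The inequalities of Markov and Chebyshev give

$$\epsilon\le\mathbb P\Big[R\ge\frac{CN}2\Big]+\mathbb P\Big[|B_T|\ge\frac{CN}2\Big]\le\frac{2b}{CN}+\frac{8a^2}{C^2N}.\qquad∎$$

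*Proof of Lemma 2.* Divide time into *rounds* of $T$ symbols. For $n<T$ the decoder outputs $\hat W_n$. For $n\ge T$ it applies the rule defining $\hat W_T$ to the latest complete round. Let $\tau$ be the first decoding time at which its output is $W$.

Let $G$ be the index of the first round for which that rule returns $W$. This decision is held from time $GT$ for $T$ steps, and $T\ge J$ by (6). Hence $\tau\le GT+J$. Also, $\tau=\tilde\tau$ whenever $\tilde\tau<T$. In all cases,

$$\tau\le\tilde\tau+J+(G-1)T. \tag{12}$$

Given $U=u$ and $W=w$, the rounds are i.i.d. by (2). Let $\epsilon_{u,w}$ be the error probability of one round, and define the cost

$$c(u,w)=\mathbb E[\tilde\tau\mid u,w]+J+4T\epsilon_{u,w}.$$

By (6), some $u$ has average cost at most $\ell$ over the messages. Fix this $u$ and keep the $\lceil M/2\rceil$ cheapest messages. Their average cost is at most $\ell$, and each has cost at most $2\ell\le2T$. Each therefore has $\epsilon_{u,w}\le1/2$, and so

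$$\mathbb E[G-1\mid u,w]=\frac{\epsilon_{u,w}}{1-\epsilon_{u,w}}\le2\epsilon_{u,w}.$$

By (12), every retained message satisfies $\mathbb E[\tau\mid u,w]\le c(u,w)$. Whenever the decoder would output a deleted message, let it output a fixed retained one. This cannot increase $\tau$. The resulting code has $\mathbb E[\tau]\le\ell$ and stops only on a correct decision. ∎

## Appendix B: Proofs for Repeated Codes

We use two further facts about a sum $B$ of $n$ i.i.d. random variables. If the summands lie in $[-a,a]$, Hoeffding's inequality [13] gives $\mathbb P[B-\mathbb EB\le-h]\le e^{-h^2/(2a^2n)}$ for $h\ge0$. If they have positive variance and a finite third absolute moment, the Berry–Esseen theorem [14, Ch. XVI] states that the distribution function of the standardized sum is uniformly within $O(n^{-1/2})$ of the standard normal one.

*Proof of Theorem 2.* In Sec. II-C, take $T=N$ and let the context $s_n$ be the position of $n$ within its period. The encoder then satisfies (R1). Every time up to $T$ is fresh, so $D=0$. The derivations of (10) and (11) apply unchanged with $R=Z$, whatever the value of $\rho$.

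Suppose that $\log M\le\ell C$, and put $h=C(N-\ell)/2$. By (7), $h\ge\log N$ and $h\ge a\sqrt{2N\log N}$. Then (11) and Hoeffding's inequality give

$$\epsilon\le\mathbb P[Z\ge h]+\mathbb P[B_N\le-h]\le 2/N.$$

Together with (10), this yields

$$C\big(\mathbb E[\tilde\tau]+J+4N\epsilon\big)\le\log M+(1+a+9C)J.$$

Choose $M$ and apply Lemma 2 as in the proof of Theorem 1, now with $K_0=1+a+9C$.

To obtain (R2), change the decoder in the proof of Lemma 2 so that it applies the rules $\hat W_1,\dots,\hat W_N$ afresh in each period. Since $GN$ is a decoding time, $\tau\le GN$. Thus (12) still holds, and the rest of that proof is unchanged. ∎

*Proof of Theorem 3.* Both conclusions are immediate for the terms of the sequence with $N>2\ell$, so assume $N\le2\ell$. Put $k=\lfloor\ell/2-3\log_2\ell\rfloor$. Since $C=\frac12\log2$, we have $2^k/M=O(\ell^{-3})$.

In case (a), let $H_n$ count the codeword positions received unerased at least once by time $n$. In case (b), let $H_n$ count the unerased outputs of the current period up to time $n$. Given $U$ and the erasure pattern, the message is uniform and $g_n$ has at most $2^{H_n}$ possible values. So $g_n$ is correct with conditional probability at most $2^{H_n}/M$.

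Let $\theta=2N\wedge\inf\{n:H_n\ge k\}$, which depends only on the erasure pattern. The code stops only on a correct decision, so a union bound gives $\mathbb P[\tau<\theta]\le2N2^k/M$. Therefore

$$\mathbb E[\theta]\le\ell+4N^22^k/M=2k+O(\log\ell). \tag{13}$$

Let $\nu$ be the time of the $k$th unerased output. It is a sum of $k$ independent geometric variables and has mean $2k$ and variance $2k$. In both cases $\theta\ge\nu\wedge2N$.

(a) Suppose that $N=\ell+O(\sqrt\ell)$ along a subsequence. Put $t=\lceil\sqrt\ell\,\rceil$, and let $\Delta$ count the $j\le t$ for which outputs $j$ and $N+j$ are both unerased. By the central limit theorem and the law of large numbers, the event

$$A=\{N+t\le\nu\le2N-t,\ \ \Delta\ge t/5\}$$

has probability bounded away from zero for large $\ell$. On $A$ we have $H_\nu\le k-\Delta$. Since $H_n$ is nondecreasing with increments at most one, $\theta\ge\nu+\Delta$ on $A$. Moreover,

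$$\mathbb E[(\nu-2N)^+]\le\frac{\operatorname{Var}(\nu)}{2N-2k}\le1.$$

Hence $\mathbb E[\theta]\ge2k-1+t\,\mathbb P[A]/5$, which contradicts (13).

(b) If $\nu>N$, the count $H_n$ restarts before it reaches $k$, so $\theta\ge N+k$. Since $N\ge2k$,

$$\mathbb E[\theta]\ge\mathbb E[\nu\wedge N]+k\,\mathbb P[\nu>N]\ge2k-\sqrt{2k}+k\,\mathbb P[\nu>N].$$

By (13), $\mathbb P[\nu>N]=O(\ell^{-1/2})$. Let $Q$ be the standard normal tail function and put $x=(N-2k)/\sqrt{2k}$. The Berry–Esseen theorem gives $Q(x)=O(\ell^{-1/2})$. Since $\log Q(x)\sim-x^2/2$ as $x\to\infty$, it follows that $x\ge(1-o(1))\sqrt{\log\ell}$. The claim follows from $2k=\ell-O(\log\ell)$. ∎
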